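\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\NDT}{N_{\mathrm{DT}}}

\title{Training on Differences Can Require $n$, $n^{3/2}$ or $n^2$ Pairs,\\ Depending on the Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential training fits a classifier to the differences between points of opposite classes. Two classes of $n$ points give $n^2$ differences, so in practice the pairs are sampled. We ask how many sampled pairs are needed to separate the classes. The answer depends on the ratio $\rho$ of the gap between the classes to their diameter. One pair was known to suffice for $\rho\ge5$. We show that one pair suffices for $\rho>1$, that differential training needs $\Theta(n)$ pairs for $\sqrt3/2<\rho\le1$, and that it needs $\Theta(n^2)$ pairs for all smaller $\rho$. We then bound how much any other loss function or optimizer could help. Every learner that sees only sampled differences needs $\Omega(n)$ pairs for $\rho\le1$, $\Omega(n^{3/2})$ pairs for $\rho<2/3$, and $\Omega(n^2)$ pairs for $\rho<1/2$. All three thresholds are sharp, and an explicit combination of soft-margin solutions attains each of the three rates on an interval of $\rho$. The upper bounds are free of the dimension and of logarithmic factors. The results extend to arbitrary class distributions, with the error level $\eps$ in place of $1/n$.
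\end{abstract}

\section{Introduction}

A vector $w$ is normal to a hyperplane that has the points $\{x_i\}$ on its positive side and the points $\{y_j\}$ on its negative side exactly when $\ip{w}{x_i-y_j}>0$ for all $i$ and $j$. A linear classifier can therefore be trained on the differences alone, with the bias chosen afterwards. \citet{Nar} proposed this scheme, under the name \emph{differential training}, as a remedy for the poor margins produced by the cross-entropy loss. They proved that gradient descent on the logistic loss of all the differences finds the maximum-margin direction.

The drawback is that the number of differences is quadratic in the number of points. \citet{Nar} make two statements about this cost. Their Theorem~3 shows that one stochastic gradient step gives zero training error if $2\gamma\ge5\max(R_x,R_y)$, where $\gamma$ is the hard margin and $R_x,R_y$ are the diameters of the classes. Their discussion argues informally that a quadratic term is unavoidable in general, because the hardest pair has to be found. This leaves open where the first regime ends, where the second begins, and what lies between them.

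It is not evident that the hardest pair must ever be sampled. A point that is hard to classify appears in some pair after about $n$ draws, and the differences are tied together by the identity
\[
x-y=(x-y')+(x'-y)-(x'-y').
\]
A learner could hope to reconstruct the hardest pair from easier ones. The obstacle is that an unusual difference does not reveal whether the first point, the second point, or both were unusual. We show that the cost of this ambiguity changes abruptly with the ratio
\[
\rho=\frac{2\gamma}{\max(R_x,R_y)} .
\]

\subsection{Our contributions}

\begin{enumerate}
\item We show that the constant $5$ in the one-step theorem can be replaced by any number larger than $1$, and by no number smaller than $1$.
\item We determine the order of the number of pairs that differential training needs, for every $\rho$. It jumps from linear to quadratic at $\rho=\sqrt3/2$, even if the sampled pairs are fitted to convergence.
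\item We prove lower bounds for all learners that work from sampled differences. They need $\Omega(n^{3/2})$ pairs if $\rho<2/3$ and $\Omega(n^2)$ pairs if $\rho<1/2$.
\item We give an efficient learner that needs $O(n)$ pairs if $\rho>2/3$, $O(n^{3/2})$ pairs if $\rho>4/7$, and $O(n^{1/\rho})$ pairs for every $\rho\in(1/2,1]$. Hence neither of the thresholds $2/3$ and $1/2$ can be moved.
\end{enumerate}

Table~\ref{tab} collects the results. We do not determine the optimal exponent for $1/2\le\rho\le4/7$ or at the single value $\rho=2/3$.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Separation & Best learner from differences & Differential training\\
\midrule
$\rho>1$ & one pair & one pair\\
$\sqrt3/2<\rho\le1$ & $\Theta(n)$ & $\Theta(n)$\\
$2/3<\rho\le\sqrt3/2$ & $\Theta(n)$ & $\Theta(n^2)$\\
$4/7<\rho<2/3$ & $\Theta(n^{3/2})$ & $\Theta(n^2)$\\
$1/2<\rho\le4/7$ & $\Omega(n^{3/2})$ and $O(n^{1/\rho})$ & $\Theta(n^2)$\\
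$0<\rho<1/2$ & $\Theta(n^2)$ & $\Theta(n^2)$\\
\bottomrule
\end{tabular}
\caption{Worst-case number of random pairs needed for zero training error on classes of at most $n$ points, or for error below $1/n$ on arbitrary class distributions. The constants depend only on $\rho$.}
\label{tab}
\end{table}

\subsection{Related Works}

The closest result is Theorem~3 of \citet{Nar}, quoted above. Differences of opposite-class points had been used earlier in nearest-point algorithms for support vector machines \citep{Keerthi}, and they are the standard input of linear ranking methods \citep{Herbrich}.

Subsampling of pairs has been studied extensively for ranking and other pairwise losses. \citet{Clemencon} showed that a linear number of sampled pairs preserves the $n^{-1/2}$ learning rate. \citet{Gultekin} showed that the number of pairs needed to minimize the pairwise squared loss to a fixed accuracy does not grow with the total number of pairs. \citet{Davy} recently analyzed nonuniform sampling plans. These works bound the \textbf{average loss over pairs}. We bound the \textbf{classification error over points}, which can be much larger: one misordered pair out of $n^2$ already forces one misclassified point out of $n$.

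A good ranking can be turned into a good classifier by thresholding \citep{Narasimhan}, at the cost of a square root in the error. For separable data this route leads to about $\eps^{-2}$ pairs for classification error $\eps$, whatever the value of $\rho$. It does not give a lower bound, since a learner may exploit the fact that the differences come from two independent sources. Our results show that this structure yields a better exponent when $\rho>1/2$ and cannot do so when $\rho<1/2$. We are not aware of earlier superlinear lower bounds for this problem, or of an earlier appearance of these thresholds.

Our learner is built from reduced convex hulls, which describe soft-margin support vector machines \citep{Bennett,Crisp} and are known in statistics as zonoid trimmed regions \citep{Koshevoy}. We also use the formula of \citet{Rockafellar} for tail means, the iteration of \citet{Frank} with the averaging argument of \citet{Blackwell}, the leave-one-out method \citep{Vapnik}, and the usual reduction from estimation to testing \citep{Tsybakov}. The new ingredients are the hard instances, the exchange property in Lemma~\ref{lem:exchange}, and the estimator (\ref{eq:wstar}).

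\section{Differential Training Can Need Quadratically Many Pairs}

Let the two classes be compactly supported distributions $P$ and $Q$ on $\R^d$, and let $X$ and $Y$ be the convex hulls of their supports. We call $(P,Q)$ \emph{$\rho$-separated} if $X$ and $Y$ have diameter at most $1$ and are at distance at least $\rho>0$. Let $F$ be the law of $x-y$ for independent $x\sim P$ and $y\sim Q$, and let $\mu$ be its mean. The set $H=X-Y$ is compact and convex, has diameter at most $2$, and satisfies
\begin{equation}\label{eq:sep}
\|z\|\ge\rho\qquad\forall z\in H.
\end{equation}

A vector $w$ is \emph{$\eps$-accurate} if there is a bias $b$ such that
\[
P\big(\ip wx+b\le0\big)<\eps\qquad\text{and}\qquad Q\big(\ip wy+b\ge0\big)<\eps .
\]
If $P$ and $Q$ are the empirical distributions of at most $n$ points each, with repetitions allowed, then $1/n$-accuracy is the same as zero training error. As in \citet{Nar}, the bias is chosen after training with access to all the data.

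A \emph{difference learner} is any rule, possibly randomized, that knows $\rho$ and $\eps$ and maps $T$ independent samples $z_1,\dots,z_T$ of $F$ to a vector $w$. Let $N(\rho,\eps)$ be the smallest $T$ such that, in every dimension, some difference learner is $\eps$-accurate with probability at least $2/3$ on every $\rho$-separated problem. Asymptotic notation refers to $\eps\to0$ with $\rho$ fixed.

Differential training is the difference learner that runs gradient descent on
\begin{equation}\label{eq:loss}
\sum\nolimits_{t=1}^T\log\big(1+e^{-\ip{w}{z_t}}\big).
\end{equation}
With a sufficiently small step size, the iterates converge in direction to the shortest vector $w$ satisfying $\ip{w}{z_t}\ge1$ for all $t$ \citep[Theorem~3]{Soudry}. This is the direction of the point $\hat v$ of $\mathrm{conv}\{z_1,\dots,z_T\}$ nearest to the origin, and we take $\hat v$ as the output. Define $\NDT(\rho,\eps)$ in the same way as $N(\rho,\eps)$, but for this particular learner.

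\begin{prop}\label{prop:one}
If $\rho>1$, then $\ip{z}{z'}>0$ for all $z,z'\in H$. Consequently, one stochastic gradient step on (\ref{eq:loss}) from $w=0$ gives a direction that separates the classes.
\end{prop}

Indeed, the midpoint of $z$ and $z'$ lies in $H$, so $4\ip z{z'}=\|z+z'\|^2-\|z-z'\|^2\ge4\rho^2-4$. The first theorem covers all the remaining values of $\rho$.

\begin{theo}\label{theo:dt}
Differential training satisfies
\[
\NDT(\rho,\eps)=
\begin{cases}
\Theta(\eps^{-1}) & \text{if } \sqrt3/2<\rho\le1,\\
\Theta(\eps^{-2}) & \text{if } 0<\rho\le\sqrt3/2.
\end{cases}
\]
\end{theo}

\begin{remark}
The quadratic bound comes from two equilateral triangles in the plane. Each class has one rare vertex. The output orders each rare vertex correctly against the bulk of the other class, but it fails on the pair formed by the two rare vertices.
\end{remark}

\section{No Loss Function on the Differences Removes the Superlinear Cost}

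Theorem~\ref{theo:dt} could be a defect of the logistic loss or of gradient descent. The next theorem applies to every loss function of the sampled differences, with any regularizer, any optimizer and any number of passes over the sample.

\begin{theo}\label{theo:lower}
The following lower bounds hold:
\begin{enumerate}
\item[(a)] $N(\rho,\eps)=\Omega(\eps^{-1})$ if $\rho\le1$;
\item[(b)] $N(\rho,\eps)=\Omega(\eps^{-3/2})$ if $\rho<2/3$;
\item[(c)] $N(\rho,\eps)=\Omega(\eps^{-2})$ if $\rho<1/2$.
\end{enumerate}
The dimension of the hard instances depends only on $\rho$. For $\eps=1/n$, they are datasets with at most $n$ points in each class.
\end{theo}

Parts (b) and (c) come from two different ambiguities. In (c), the learner sees every outlier but cannot tell which class it belongs to. This is revealed only when two outliers are drawn together, which has probability of order $\eps^2$.

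In (b), the learner sees several extreme differences, each with frequency about $\eps$. All but one of them are harmless: they are formed by two moderate outliers, each of mass about $\sqrt\eps$. The remaining one is formed by an extreme outlier and a typical point. Both classes contain such an extreme outlier, and the pair of these two is the one that matters. To identify it, the learner has to see an extreme outlier drawn together with another outlier, which has probability of order $\eps^{3/2}$.

\begin{remark}\label{rem:robust}
Except at $\rho=1$, Theorem~\ref{theo:lower} does not rely on counting boundary points as errors, and it also holds for distributions with densities. See the end of Appendix~\ref{app:lower}.
\end{remark}

\section{Combining Soft-Margin Solutions Attains the Thresholds}

\subsection{A Direction Determined by the Differences}

For a compactly supported distribution $G$ and $\nu\in(0,1]$, the \emph{reduced convex hull} is
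\[
K_\nu(G)=\Big\{\E_{z\sim G}[\phi(z)\,z]\ :\ 0\le\phi\le1/\nu,\ \ \E_{z\sim G}\,\phi(z)=1\Big\}.
\]
It is compact and convex, contains the mean of $G$, and lies in the convex hull of the support of $G$. The point of $K_\nu(F)$ nearest to the origin is the soft-margin solution on the differences. A vector $w$ is $\eps$-accurate as soon as it has a positive inner product with every point of
\[
C=K_\eps(P)-K_\eps(Q);
\]
see Lemma~\ref{lem:basic}. The set $C$ is defined through $P$ and $Q$ separately, so the learner has no direct access to it. It is contained in $K_{\eps^2}(F)$, but working with that hull takes about $\eps^{-2}$ samples. The next proposition shows that smaller hulls are enough.

\begin{prop}\label{prop:pop}
Let $J\ge1$ be an integer, let $\rho_J=1/(2-2^{-J})$, and let $(P,Q)$ be $\rho$-separated with $\rho>\rho_J$. Define
\[
\sigma=\tfrac12\big((\rho/\rho_J)^2-1\big),\qquad \nu_j=\eps^{\,2-2^{1-j}}\quad(1\le j\le J).
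\]
Let $v_1$ be the point of $K_{\nu_1}(F)$ nearest to $\mu/2$. For $j\ge2$, let $v_j$ be the point of $K_{\nu_j}(F)$ nearest to the origin. Then
\begin{equation}\label{eq:wstar}
w^*=\sum_{j=1}^J2^{\,j+1-J}v_j+\frac{1+\sigma}{2\sigma}\Big(v_1-\frac\mu2\Big)
\end{equation}
satisfies $\ip{w^*}{e}\ge\sigma$ for all $e\in C$.
\end{prop}

The exponents have the following origin. If a pair has probability $\nu$, one of its two points has probability at least $\sqrt\nu$. Matching that point with an outlier of mass $\eps$ gives a pair of probability at least $\eps\sqrt\nu$. This is the recursion $\nu_{j+1}=\eps\sqrt{\nu_j}$.

\subsection{Estimating the Direction from Samples}

Since $w^*$ has a margin on $C$, it only has to be estimated to constant accuracy. This can be done in a constant number of rounds, each of which sorts a fresh batch of differences and averages the lowest-scoring ones.

\begin{theo}\label{theo:upper}
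If $J\ge1$ is an integer and $\rho>1/(2-2^{-J})$, then
\[
N(\rho,\eps)=O\big(\eps^{-(2-2^{1-J})}\big),
\]
with a constant that depends only on $\rho$ and $J$. On $T$ differences, the learner uses $O(T(d+\log T))$ arithmetic operations.
\end{theo}

\begin{corol}\label{cor}
The optimal number of pairs is $\Theta(\eps^{-1})$ for $2/3<\rho\le1$, it is $\Theta(\eps^{-3/2})$ for $4/7<\rho<2/3$, and it is $\Theta(\eps^{-2})$ for $\rho<1/2$. Moreover, $N(\rho,\eps)=O(\eps^{-1/\rho})$ for all $\rho\in(1/2,1]$.
\end{corol}

\section{Discussion}

{\bf When the quadratic term is necessary.} For independently sampled differences, the informal claim of \citet{Nar} is true if $\rho<1/2$ and false if $\rho>1/2$. For $1/2<\rho\le\sqrt3/2$, differential training pays a quadratic cost that another learner avoids on the same kind of input.

{\bf The cost of subtracting.} A learner that sees $x$ and $y$ separately needs only $O(1/\eps)$ pairs for every fixed $\rho$; see the end of Appendix~\ref{app:upper}. The superlinear bounds therefore measure the information lost by replacing $(x,y)$ with $x-y$. They do not apply to methods that score individual points in order to select hard pairs \citep{Joachims,Shen}, such as the heuristic suggested by \citet{Nar}. Rather, they show that some departure from independently sampled differences is required to keep the cost linear when $\rho<2/3$.

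{\bf Scope.} The results are worst-case statements about linear classifiers, which includes the last layer of a network with fixed features. They do not address features that change during training.

{\bf The remaining interval.} For $1/2<\rho\le4/7$, we have placed the optimal exponent between $3/2$ and $1/\rho<2$. We do not know whether it equals $3/2$ throughout this interval. The value $4/7$ may be an artifact of the proof.

\appendix

\section{Proof of Theorem \ref{theo:dt}}

We write $\bar x$ and $\bar y$ for the means of $P$ and $Q$. If $\pi$ is the point of a closed convex set $K$ nearest to $c$, then
\begin{equation}\label{eq:proj}
\ip{\pi-c}{z-\pi}\ge0\qquad\forall z\in K.
\end{equation}

\begin{lemma}\label{lem:basic}
(i) $K_\alpha(P)-K_\beta(Q)\subseteq K_{\alpha\beta}(F)$ for all $\alpha,\beta\in(0,1]$.

(ii) If $\ip we>0$ for all $e\in C$, then $w$ is $\eps$-accurate.

(iii) Every $w\in H$ with $\|w\|>2$ is $\eps$-accurate. If $H$ contains a point of norm at most $2$, then all its points have norm at most $4$.
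\end{lemma}

\begin{proof}
(i) Given weight functions $\phi$ for $P$ and $\psi$ for $Q$, use the weight function $\E[\phi(x)\psi(y)\mid x-y=z]$ for $F$.

(ii) By compactness, there is $b$ such that $\ip w\cdot+b$ is positive on $K_\eps(P)$ and negative on $K_\eps(Q)$. If the event $\ip wx+b\le0$ had probability at least $\eps$, the conditional mean of $x$ on this event would lie in $K_\eps(P)$, which is a contradiction. The same holds for $Q$.

(iii) Since $H$ has diameter at most $2$, we have $\ip wz\ge\|w\|(\|w\|-2)>0$ for all $z\in H\supseteq C$. The second claim also follows from the diameter bound.
\end{proof}

\begin{lemma}\label{lem:loo}
Assume that all points of $H$ have norm at most $4$, and let $\tau>0$. If $T\ge72/(\tau\nu)$, then with probability at least $2/3$,
\[
\ip{\hat v}{z}\ge\|\hat v\|^2-\tau\qquad\forall z\in K_\nu(F).
\]
\end{lemma}

\begin{proof}
Draw $T+1$ differences. Let $v=\sum_t\alpha_tz_t$ be the point of their convex hull nearest to the origin, where the $\alpha_t$ are convex weights. Let $v^{(t)}$ be the corresponding point when $z_t$ is left out. We claim that
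\begin{equation}\label{eq:stab}
\|v^{(t)}-v\|\le4\alpha_t .
\end{equation}
This is clear if $\alpha_t=0$, and it follows from the diameter bound if $\alpha_t>1/2$. Let $0<\alpha_t\le1/2$. The numbers $\ip{v}{z_s-v}$ are nonnegative by (\ref{eq:proj}) and have weighted mean zero, so $\ip v{z_t-v}=0$. The point $v'=v+\frac{\alpha_t}{1-\alpha_t}(v-z_t)$ lies in the convex hull of the other samples. Using (\ref{eq:proj}) again,
\[
\|v^{(t)}-v\|^2\le\|v^{(t)}\|^2-\|v\|^2\le\|v'\|^2-\|v\|^2=\Big(\frac{\alpha_t}{1-\alpha_t}\Big)^2\|v-z_t\|^2\le16\alpha_t^2 ,
\]
which proves (\ref{eq:stab}).

The function $u\mapsto\ip u{u-z_t}$ is $6$-Lipschitz on $H$ and is nonpositive at $v$. Hence
\[
\sum\nolimits_t\ip{v^{(t)}}{v^{(t)}-z_t}_+\le24 .
\]
By exchangeability, $\Lambda=\E_{z\sim F}\ip{\hat v}{\hat v-z}_+$ has expectation at most $24/(T+1)$. By Markov's inequality, $\Lambda\le\tau\nu$ with probability at least $2/3$. Finally, the definition of the reduced hull gives $\ip{\hat v}{\hat v-z}\le\Lambda/\nu$ for all $z\in K_\nu(F)$.
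\end{proof}

{\bf Upper bounds.} Since $\hat v\in H$, Lemma~\ref{lem:basic}(iii) lets us assume that all points of $H$ have norm at most $4$.

For arbitrary $\rho$, apply Lemma~\ref{lem:loo} with $\nu=\eps^2$ and $\tau=\rho^2/2$. As $C\subseteq K_{\eps^2}(F)$, we get $\ip{\hat v}e\ge\rho^2/2$ on $C$. Thus $O(\eps^{-2})$ pairs suffice.

For $\rho>\sqrt3/2$, choose $\tau>0$ with $4+8(1+\tau)^2<16\rho^2$, and apply Lemma~\ref{lem:loo} with $\nu=\eps$. Suppose that its conclusion holds, but $\ip{\hat v}e\le0$ for some $e=x_0-y_0$ with $x_0\in K_\eps(P)$ and $y_0\in K_\eps(Q)$. Since $x_0-\bar y\in K_\eps(F)$,
\[
\|\hat v\|^2-\tau\le\ip{\hat v}{x_0-\bar y}=\ip{\hat v}e+\ip{\hat v}{y_0-\bar y}\le\|\hat v\| ,
\]
and so $\|\hat v\|\le1+\tau$. The point $(3\hat v+e)/4$ lies in $H$, so (\ref{eq:sep}) gives
\[
16\rho^2\le\|3\hat v+e\|^2=\|e-\hat v\|^2+8\|\hat v\|^2+8\ip{\hat v}e\le4+8(1+\tau)^2 .
\]
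This contradicts the choice of $\tau$. Thus $O(\eps^{-1})$ pairs suffice.

{\bf Lower bounds.} The bound $\Omega(\eps^{-1})$ follows from Theorem~\ref{theo:lower}(a), which is proved independently below. It also lets us assume $T\ge9$ when $\eps$ is small. Let $9\le T\le1/(100\eps^2)$, and consider the equilateral triangle with vertices
\[
p=(0,1),\qquad e=(\sqrt3,0),\qquad c=(\sqrt3,2).
\]
Let $\eta$ be the smallest multiple of $\eps$ that is at least $2/\sqrt T$. Let both $x$ and $-y$ take the values $p/2$, $e/2$ and $c/2$ with probabilities $\eta$, $\eps$ and $1-\eta-\eps$. For $\eps=1/n$, this is a dataset with $n$ points in each class. The classes have diameter $1$, and $H=\mathrm{conv}\{p,e,c\}$. Each vertex has inner product at least $\sqrt3/2$ with the unit vector $(1/2,\sqrt3/2)$, so the problem is $\sqrt3/2$-separated.

The difference $p$ is absent from the sample with probability $(1-\eta^2)^T\le\exp(-4)<0.02$. One of the differences $e$ and $(p+e)/2$ is present with probability at most
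\[
T(2\eta\eps+\eps^2)\le4\eps\sqrt T+3\eps^2T\le0.43 .
\]
So, with probability above $1/2$, the sample contains $p$ and lies in $\{p,\,c,\,(p+c)/2,\,(e+c)/2\}$. All four of these points have second coordinate at least $1$, and hence $\hat v=p$. Since $\ip pe=0$, one of the atoms $x=e/2$ and $y=-e/2$ is misclassified for every bias. Therefore $\hat v$ is not $\eps$-accurate.

For $\rho<\sqrt3/2$, the tie can be avoided by taking $e=(\sqrt3,-\tau)$ and $c=(\sqrt3,2+\tau)$ with small $\tau>0$, and rescaling. \hfill$\blacksquare$

\section{Proof of Theorem \ref{theo:lower}}\label{app:lower}

\begin{lemma}\label{lem:dirs}
For every $\tau>0$ there are integers $D,k$ and unit vectors $f_1,\dots,f_k\in\R^D$ such that $|\ip{f_i}{f_j}|\le\tau$ for $i\ne j$, and every nonzero $w\in\R^D$ has $\ip w{f_j}<0$ for at least $2k/5$ indices $j$.
\end{lemma}

\begin{proof}
Draw $k=D^2$ independent uniform unit vectors and let $D\to\infty$. The first property fails with probability at most $k^2\exp(-D\tau^2/2)\to0$. Open halfspaces through the origin have measure $1/2$ and form a class of VC dimension $D$. By the inequality of \citet{VC}, the probability that one of them contains fewer than $2k/5$ of the vectors is at most $4(2k+1)^D\exp(-k/800)\to0$.
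\end{proof}

Fix such vectors for a small $\tau\le1/2$ that depends only on $\rho$. We work in $\R^{D+1}$, and $g$ denotes a unit vector orthogonal to $\R^D$.

\begin{lemma}\label{lem:test}
For $\theta=1,\dots,k$, let $(P_\theta,Q_\theta)$ be a problem with difference law $F_\theta$. Assume that $P_\theta$ and $Q_\theta$ have atoms $x_\theta$ and $y_\theta$, each of mass at least $\eps$, such that $x_\theta-y_\theta$ is a positive multiple of $f_\theta$. Assume also that every $F_\theta$ is within total variation distance $\kappa$ of one distribution $F_0$. If $T\le1/(20\kappa)$, then every difference learner fails to be $\eps$-accurate with probability above $1/3$ on one of these problems.
\end{lemma}

\begin{proof}
If $\ip w{f_\theta}\le0$, then $x_\theta$ or $y_\theta$ is misclassified for every bias, so $w$ is not $\eps$-accurate for problem $\theta$. By Lemma~\ref{lem:dirs}, every $w\in\R^{D+1}$ satisfies this inequality for at least $2k/5$ indices. Hence there is a $\theta$ for which it has probability at least $2/5$ when the learner is run on samples from $F_0$. On samples from $F_\theta$, its probability is at least $2/5-T\kappa>1/3$.
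\end{proof}

In each construction we specify the law $P_\theta$ of $x$ and the law $P'_\theta$ of $-y$, so that $F_\theta$ is the convolution $P_\theta*P'_\theta$. We write $[a]$ for the unit mass at $a$. Each construction has a typical point $o$ and outliers $a_1,\dots,a_k$, and the unit vector $u=o+a_\theta$ certifies the separation.

{\bf Part (a).} Let $o=g/\sqrt2$ and $a_j=f_j/\sqrt2$, and set
\[
P_\theta=P'_\theta=(1-\eps)[o]+\eps[a_\theta].
\]
We have $\|o-a_\theta\|=1$ and $\ip uo=\ip u{a_\theta}=1/2$, so the problem is $1$-separated. Apply Lemma~\ref{lem:test} with $x_\theta=-y_\theta=a_\theta$, $F_0=[2o]$ and $\kappa=2\eps$.

{\bf Part (b).} Let $o=\sqrt{2/3}\,g$, $a_j=f_j/\sqrt3$ and $m_j=(o+a_j)/2$. Let $M=\lfloor1/(2\sqrt\eps)\rfloor$ and $\eta=1/M$, where $\eps$ is small enough that $M\ge k+2$. Define $P_\theta$ and $P'_\theta$ by normalizing the following weights:
\[
\begin{array}{c|cccc}
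 & o & m_j\ (j\ne\theta) & m_\theta & a_\theta\\ \hline
P_\theta & 1 & \eta & 2\eta & \eta^2/2\\
P'_\theta & 1 & \eta & 0 & \eta^2/2
\end{array}
\]
Each row sums to at most $2$, and multiplying by $2M^2$ makes all the weights integers. Each class is therefore a dataset of at most $4M^2\le1/\eps$ points, and the atom at $a_\theta$ has mass at least $\eps$.

All the points lie in $\mathrm{conv}\{o,a_1,\dots,a_k\}$. This set has diameter $1$, because $\|o-a_j\|=1$ and $\|a_i-a_j\|^2\le2(1+\tau)/3\le1$. Moreover,
\[
\ip uo=\tfrac23,\qquad\ip u{a_\theta}=\tfrac13,\qquad\ip u{m_j}\ge\tfrac13-\tfrac\tau6\quad\forall j .
\]
Hence the problem is $\frac{2-\tau}3$-separated, and so it is $\rho$-separated for small $\tau$.

To compute $F_\theta$, translate both laws by $-o$ and write convolution as a product, with $1$ standing for $[0]$. Put $Z_j=\eta[m_j-o]$ and $S=1+\sum_jZ_j$. Then $Z_j^2=\eta^2[a_j-o]$, and the two rows of the table are $S\pm Z_\theta+Z_\theta^2/2$. Their product is
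\begin{equation}\label{eq:square}
\big(S+\tfrac12Z_\theta^2\big)^2-Z_\theta^2\;=\;S^2+(S-1)Z_\theta^2+\tfrac14Z_\theta^4 .
\end{equation}
The measure $S^2$ does not depend on $\theta$ and has mass at least $1$. The other two terms on the right of (\ref{eq:square}) are nonnegative measures of total mass $k\eta^3+\eta^4/4$. Let $F_0$ be $S^2$, normalized and translated by $2o$. Lemma~\ref{lem:test} now applies with $x_\theta=-y_\theta=a_\theta$ and $\kappa=(k+1)\eta^3=O(\eps^{3/2})$.

{\bf Part (c).} Let $o=g/\sqrt2$ and $a_j=f_j/\sqrt2$. For $\eps<1/(k+1)$, set
\[
P_\theta=(1-\eps)[o]+\eps[a_\theta],\qquad
P'_\theta=(1-k\eps)[o]+\eps[0]+\eps\sum\nolimits_{j\ne\theta}[a_j].
\]
Both supports have diameter at most $\sqrt{1+\tau}$. The function $\ip u\cdot$ equals $1/2$ on the support of $P_\theta$ and is at least $-\tau/2$ on the support of $P'_\theta$. After scaling all points by $(1+\tau)^{-1/2}$, the problem is $\frac{1-\tau}{2\sqrt{1+\tau}}$-separated, and so it is $\rho$-separated for small $\tau$.

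Write $P_\theta=[o]+\eps A_\theta$ and $P'_\theta=[o]+\eps B_\theta$. Then
\[
F_\theta=[2o]+\eps\,[o]*(A_\theta+B_\theta)+\eps^2A_\theta*B_\theta .
\]
The sum $A_\theta+B_\theta=[0]+\sum_j[a_j]-(k+1)[o]$ does not depend on $\theta$, and the signed measure $A_\theta*B_\theta$ has total absolute mass at most $2\cdot2k$. Apply Lemma~\ref{lem:test} with $x_\theta=a_\theta$, $y_\theta=0$, $F_0=F_1$ and $\kappa=4k\eps^2$. In parts (a) and (c), all masses are multiples of $1/n$ when $\eps=1/n$. \hfill$\blacksquare$

{\bf Proof of Remark~\ref{rem:robust}.} If $\rho$ is strictly below the threshold, the instances can be perturbed slightly and rescaled. To remove ties, translate every $P_\theta$ by $-\tau'g$ for a small $\tau'>0$. A vector with $\ip wg<0$ then strictly misorders the two typical points. Every other nonzero $w$ strictly misorders $x_\theta$ and $y_\theta$ for at least $2k/5$ values of $\theta$.

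To obtain densities, add to each point independent noise that is uniform on a small ball. This does not increase total variation distances. If the center of a ball is misclassified, so is at least half of the ball. The lower bounds therefore hold with $\eps/2$ in place of $\eps$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:pop}}

The support function of a reduced hull is a tail mean \citep{Rockafellar}. If $z\sim G$ and $A=\ip uz$, then
\begin{equation}\label{eq:cvar}
\max_{v\in K_\nu(G)}\ip uv=\min_{t\in\R}\Big\{t+\frac1\nu\,\E(A-t)_+\Big\},
\end{equation}
and the minimum is attained at any $t$ with $\Pr(A>t)\le\nu\le\Pr(A\ge t)$. Indeed, $\E[\phi A]\le t+\E(A-t)_+/\nu$ for every admissible $\phi$ and every $t$. Equality holds if $\phi=1/\nu$ on $\{A>t\}$ and $\phi=0$ on $\{A<t\}$.

\begin{lemma}[Exchange property]\label{lem:exchange}
For every $e\in C$ and $v\in K_\nu(F)$, there is a vector $\xi$ such that
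\[
\|\xi\|\le1,\qquad v+\xi\in H,\qquad e-\xi\in K_{\eps\sqrt\nu}(F).
\]
\end{lemma}

\begin{proof}
Let $s=\sqrt\nu$, $L_1=X-K_s(Q)$ and $L_2=K_s(P)-Y$. We first show that
\begin{equation}\label{eq:split}
K_\nu(F)\subseteq\mathrm{conv}(L_1\cup L_2).
\end{equation}
Both sides are compact and convex, so it is enough to compare their support functions. Fix $u$, and let $A=\ip ux$ and $B=-\ip uy$. These variables are independent; let $A^*$ and $B^*$ be their maxima over $X$ and $Y$. Let $a$ and $b$ be minimizers in (\ref{eq:cvar}) for $A$ and $B$ at level $s$, with $\Pr(A>a)\le s$ and $\Pr(B>b)\le s$.

Suppose that $A^*+b\ge a+B^*$, and put $t=A^*+b$. If $A\le a$, then $A+B\le t$. In all cases $A+B-t\le B-b$. Therefore
\[
\E(A+B-t)_+\le\E\big[\mathbf 1\{A>a\}(B-b)_+\big]\le s\,\E(B-b)_+ ,
\]
and (\ref{eq:cvar}) gives
\[
\max_{z\in K_\nu(F)}\ip uz\le A^*+b+\frac1s\,\E(B-b)_+=\max_{z\in L_1}\ip uz .
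\]
If $A^*+b<a+B^*$, the symmetric argument gives the same bound with $L_2$. This proves (\ref{eq:split}).

By (\ref{eq:split}), we can write
\[
v=\lambda(x_1-y_1)+(1-\lambda)(x_2-y_2)
\]
with $\lambda\in[0,1]$, $x_1\in X$, $y_1\in K_s(Q)$, $x_2\in K_s(P)$ and $y_2\in Y$. Write $e=x_0-y_0$ with $x_0\in K_\eps(P)$ and $y_0\in K_\eps(Q)$, and set
\[
\xi=\lambda(y_1-y_0)+(1-\lambda)(x_0-x_2).
\]
The diameter bounds give $\|\xi\|\le1$. Furthermore,
\begin{align*}
v+\xi&=\lambda(x_1-y_0)+(1-\lambda)(x_0-y_2)\in H,\\
e-\xi&=\lambda(x_0-y_1)+(1-\lambda)(x_2-y_0)\in K_{\eps s}(F),
\end{align*}
where the last inclusion follows from Lemma~\ref{lem:basic}(i) and convexity.
\end{proof}

{\bf Proof of Proposition~\ref{prop:pop}.} Fix $e=x_0-y_0\in C$ as above, and let $r=v_1-\mu/2$. For $1\le j<J$, let $\xi_j$ be given by Lemma~\ref{lem:exchange} for $e$ and $v_j$. Since $\eps\sqrt{\nu_j}=\nu_{j+1}$, we have $e-\xi_j\in K_{\nu_{j+1}}(F)$.

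The points $e$, $v_j+\xi_j$ and $v_J$ all lie in $H$. Consider their combination
\[
W=e+\sum_{j=1}^{J-1}2^j(v_j+\xi_j)+2^Jv_J
=2\Big(\frac e2+v_1\Big)+\sum_{j=2}^J2^{j-1}(\xi_{j-1}+2v_j).
\]
The weights in the first expression sum to $2^{J+1}-1$, so $\|W\|\ge(2^{J+1}-1)\rho=2^J\rho/\rho_J$ by (\ref{eq:sep}). The weights in the second expression sum to $2^J$. By convexity of the squared norm,
\begin{equation}\label{eq:jensen}
1+2\sigma\le2^{1-J}\Big\|\frac e2+v_1\Big\|^2+\sum_{j=2}^J2^{j-1-J}\|\xi_{j-1}+2v_j\|^2 .
\end{equation}

We bound each term on the right. Since $\|e-\mu\|\le2$,
\[
\Big\|\frac e2+v_1\Big\|^2=\Big\|\frac{e-\mu}2-r\Big\|^2+2\ip{v_1}e\le(1+\|r\|)^2+2\ip{v_1}e .
\]
For $j\ge2$, inequality (\ref{eq:proj}) in $K_{\nu_j}(F)$ gives $\ip{v_j}{e-\xi_{j-1}-v_j}\ge0$, and so
\[
\|\xi_{j-1}+2v_j\|^2=\|\xi_{j-1}\|^2+4\ip{v_j}{\xi_{j-1}+v_j}\le1+4\ip{v_j}e .
\]
The coefficients in (\ref{eq:jensen}) sum to one, so substituting these bounds yields
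\begin{equation}\label{eq:main}
\Big\langle\sum_{j=1}^J2^{\,j+1-J}v_j,\ e\Big\rangle\ge1+2\sigma-(1+\|r\|)^2=2\sigma-2\|r\|-\|r\|^2 .
\end{equation}

Finally, $(e+\mu)/2$ is the average of $x_0-\bar y$ and $\bar x-y_0$, so it lies in $K_\eps(F)=K_{\nu_1}(F)$. Inequality (\ref{eq:proj}) for $v_1$ gives $\ip r{e/2-r}\ge0$, that is, $\ip re\ge2\|r\|^2$. Together with (\ref{eq:main}), this shows that
\[
\ip{w^*}e\ge2\sigma-2\|r\|-\|r\|^2+\frac{1+\sigma}\sigma\|r\|^2=\sigma+\frac{(\sigma-\|r\|)^2}\sigma\ge\sigma. \tag*{$\blacksquare$}
\]

\section{Proof of Theorem \ref{theo:upper} and Corollary \ref{cor}}\label{app:upper}

\begin{lemma}\label{lem:est}
For every $\delta\in(0,1)$ there is a constant $c_\delta$ with the following property. Given $\nu\in(0,1]$, a point $c$, and at most $c_\delta/\nu$ samples of $F$, one can compute a vector that, with probability at least $1-\delta$, is within $\delta$ of the point $\pi$ of $K_\nu(F)$ nearest to $c$.
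\end{lemma}

\begin{proof}
Fix integers $L$ and $\ell$, let $m=\lceil\ell/\nu\rceil$, and start from $\hat\pi_0=0$. In round $i=1,\dots,L$, draw $m$ fresh differences and sort them by their inner product with $u=\hat\pi_{i-1}-c$, breaking ties at random. Let $\hat s_i$ be the mean of the lowest $\ell$ of them, and let $\hat\pi_i$ be the mean of $\hat s_1,\dots,\hat s_i$. The output is $\hat\pi_L$.

Consider one round, conditionally on the past. Give each sample $z_t$ the rank
\[
q_t=F\big(\ip u\cdot<\ip u{z_t}\big)+U_t\,F\big(\ip u\cdot=\ip u{z_t}\big),
\]
where the $U_t$ are the independent uniform variables on $[0,1]$ used to break ties. Each $q_t$ is uniform on $[0,1]$, and almost surely the samples are sorted by $q_t$. By the equality case of (\ref{eq:cvar}), the point $s_i=\E[z_t\mid q_t\le\nu]$ minimizes $\ip u\cdot$ over $K_\nu(F)$.

Let $V=\sum_t\mathbf 1\{q_t\le\nu\}(z_t-s_i)$, and let $m'$ be the number of $t$ with $q_t\le\nu$. The terms of $V$ are independent and centered, and $\ell\le m\nu\le\ell+1\le2\ell$. Hence
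\[
\E\|V\|^2\le4m\nu\le8\ell,\qquad\E|m'-\ell|\le\sqrt{2\ell}+1 .
\]
The sums $V$ and $\ell(\hat s_i-s_i)$ differ by $|m'-\ell|$ terms, each of norm at most $2$. It follows that $\E\|\hat s_i-s_i\|\le8/\sqrt\ell$. For any $\tau>0$, we therefore have $\|\hat s_i-s_i\|\le\tau$ in all rounds with probability at least $1-8L/(\tau\sqrt\ell)$.

Assume that this event holds, and let $\pi_i$ be the mean of $s_1,\dots,s_i$, so that $\|\pi_i-\hat\pi_i\|\le\tau$. Then
\[
\ip{\pi_i-\pi}{s_{i+1}-\pi}
=\ip{\pi_i-\hat\pi_i}{s_{i+1}-\pi}+\ip{\hat\pi_i-c}{s_{i+1}-\pi}+\ip{c-\pi}{s_{i+1}-\pi}\le2\tau ,
\]
because the second term is nonpositive by the choice of $s_{i+1}$ and the third is nonpositive by (\ref{eq:proj}). The vectors $S_i=i(\pi_i-\pi)$ thus satisfy $\|S_1\|^2\le4$ and $\|S_{i+1}\|^2\le\|S_i\|^2+4i\tau+4$. Summing gives $\|S_L\|^2\le4L+2\tau L^2$, and so
\[
\|\hat\pi_L-\pi\|\le\tau+\sqrt{4/L+2\tau}.
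\]
Choose $\tau$ and $L$ to make this at most $\delta$, and then choose $\ell$ to make the failure probability at most $\delta$. All three choices depend only on $\delta$.
\end{proof}

{\bf Proof of Theorem~\ref{theo:upper}.} The learner first draws one difference and returns it if its norm exceeds $2$. By Lemma~\ref{lem:basic}(iii), this output is $\eps$-accurate, and in the other case all points of $H$ have norm at most $4$.

In that case, the learner averages $\lceil4/\delta^3\rceil$ fresh differences. By Chebyshev's inequality, the result $\hat\mu$ is within $\delta$ of $\mu$ with probability at least $1-\delta$. It then applies Lemma~\ref{lem:est} with $(\nu,c)=(\nu_1,\hat\mu/2)$, and with $(\nu,c)=(\nu_j,0)$ for $2\le j\le J$. Projection onto a convex set is $1$-Lipschitz. Hence, with probability at least $1-(J+1)\delta$, each of $\mu,v_1,\dots,v_J$ is estimated to within $2\delta$.

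Let $\hat w$ be obtained by substituting these estimates into (\ref{eq:wstar}). If $\delta$ is small enough in terms of $\sigma$ and $J$, then $\|\hat w-w^*\|\le\sigma/8$ with probability at least $2/3$. Proposition~\ref{prop:pop} then gives $\ip{\hat w}e\ge\sigma/2$ for all $e\in C$, so $\hat w$ is $\eps$-accurate. The number of samples is $O(1/\nu_J)$. Each sample takes part in at most one inner product, one sort and one average, which gives the operation count. \hfill$\blacksquare$

{\bf Proof of Corollary~\ref{cor}.} The lower bounds are those of Theorem~\ref{theo:lower}. The matching upper bounds follow from Theorem~\ref{theo:upper} with $\rho_1=2/3$ and $\rho_2=4/7$, and from Theorem~\ref{theo:dt}. For the last claim, put $\rho_0=1$ and let $J\ge1$ be the smallest integer with $\rho>\rho_J$. Then $2-2^{1-J}=1/\rho_{J-1}\le1/\rho$. \hfill$\blacksquare$

{\bf Learning from the points themselves.} If $x$ and $y$ are observed separately, the procedure of Lemma~\ref{lem:est} can be run directly on $C$ with $c=0$. In each round, one estimates the minimizer of $\ip u\cdot$ over $K_\eps(P)$ and its maximizer over $K_\eps(Q)$, and subtracts them. The same analysis shows that $O(1/\eps)$ pairs locate the point $\pi$ of $C$ nearest to the origin to within $\rho^2/8$. Since $\ip\pi e\ge\rho^2$ on $C$, and we may again assume $\|e\|\le4$, the estimate is $\eps$-accurate.

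\end{document}
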